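\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the number of local pooling layers and the sample size needed by convolutional neural network image classifiers}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Least squares image classifiers based on convolutional neural networks are studied in the hierarchical max-pooling model with additional local pooling. For every pooling parameter of the model and every $K$, the sample size needed by the best architecture with at most $K$ local pooling layers is determined up to logarithmic factors. If the images have $D$ pixels and the object is about as large as the image, this sample size is $D^{1/(K+1)}$ for deformable objects. For rigid objects it is $D$ without pooling and $D^{2/3}$ with any positive number of pooling layers. In particular, local pooling can reduce the sample size exponentially. The lower bound holds on a single distribution for all depths, widths and filter sizes, for all minimizers of the empirical risk, and for every data-dependent choice of the architecture.

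\section{Introduction}

\subsection{Local pooling in deep convolutional networks}
Convolutional neural networks differ from fully connected networks in three respects: their filters are local, their weights are shared, and local pooling layers reduce the resolution step by step. This article is about the statistical value of the third ingredient.

Kohler, Krzy\.zak and Walter (2020) described the a posteriori probability of an image class by a hierarchical max-pooling model, in which the parts of an object have fixed relative positions. Walter (2021) added local pooling to the model, so that the parts may move against each other. He proved for $d\times d$ images that least squares classifiers based on three architectures with local pooling have an excess risk of order at most
\[
\sqrt{\log d}\cdot(\log n)^2\cdot n^{-\frac{p}{2p+4}} .
\]
One of these architectures has just a single subsampling layer.

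The purpose of that work was to identify situations in which pooling layers are beneficial. Its simulations suggest that networks without them converge more slowly, but an upper bound cannot prove this. Moreover, the constant in the bound depends on the size of the object in an unspecified way. So it remained open whether pooling layers are needed at all, whether several are better than one, and how the answer depends on the mobility of the parts.

\subsection{Main results in this article}
We answer these three questions. A short recursion assigns a number $\rho_K$ to the model and to each $K\in\N_0$. If $n$ is smaller than $\rho_K^2$ by a logarithmic factor, then there is a distribution in the model on which every least squares classifier with at most $K$ local pooling layers fails. Conversely, a suitable network with $K$ subsampling layers attains the rate $(\rho_K^2/n)^{p/(2p+4)}$. For images with $D$ pixels and objects of comparable size, the critical sample size $\rho_K^2$ has the following order.
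\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textit{number of pooling layers} & $0$ & $1$ & $K\geq1$ & unrestricted\\
\hline
parts movable at every scale & $D$ & $D^{1/2}$ & $D^{1/(K+1)}$ & $1$\\
parts at fixed relative positions & $D$ & $D^{2/3}$ & $D^{2/3}$ & $D^{2/3}$\\
\hline
\end{tabular}
\end{center}
For a general model and an unrestricted number of pooling layers the order is $\delta_{\max}^{4/3}$, where $\delta_{\max}$ is the largest ratio of the distance between two parts to the tolerance in their positions. So some architecture manages with polylogarithmically many samples if and only if this ratio is polylogarithmic.

For objects of fixed size with movable parts, which is the setting of Walter (2021), networks without local pooling need almost as many samples as the image has pixels. Hence his single subsampling layer cannot be removed.

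The lower bound rests on a dichotomy. Either no choice of the weights lets an architecture recognize the relative position of two parts, or the architecture can fit arbitrary labels on a fixed set of about $\rho_K^2$ images that contain no object. In the second case least squares forces it to fit the label noise.

\subsection{Discussion of related results}
Li, Zhang and Arora (2020), Wang and Wu (2023) and Lahoti et al.\ (2024) separate the sample sizes needed by convolutional, locally connected and fully connected networks. Their lower bounds concern locality and weight sharing, and they use a large symmetry group of the training algorithm. We compare convolutional networks with each other and use no such symmetry.

The closest result on pooling that we know is also due to Wang and Wu (2023). They learn sparse functions from polylogarithmically many samples with downsampling, and they show that one-dimensional networks with filter size two and no downsampling need linear depth to represent a long-range interaction. The latter is a bound on the depth, not on the sample size, and it does not apply to large filters. The first case of our Lemma \ref{le2} extends this receptive field argument. It also uses the familiar objection that pooling discards positions within a window, see Sabour, Frosst and Hinton (2017).

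Cohen and Shashua (2016) relate the pooling geometry to expressive power. Misiakiewicz and Mei (2021) quantify the gain from average pooling for convolutional kernels. Memorization by convolutional networks is studied by Brutzkus and Globerson (2020) and by Dirksen, Finke and Geuchen (2026). For our purpose one set of images has to be shattered by all architectures with a large receptive field. We are not aware of an earlier lower bound on the sample size in terms of the number of pooling layers.

Several tools below are borrowed. Bit extraction and the layerwise counting of sign patterns go back to Bartlett, Maiorov and Meir (1998), see also Bartlett et al.\ (2019). Vardi, Yehudai and Shamir (2022) trade width for depth by packing many values into one neuron. The second case of Lemma \ref{le2} adapts the index problem of one-way communication, see Kremer, Nisan and Ron (1999), to real-valued messages.

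\subsection{Notation}
For $a>0$ let $[a]=\{i\in\N_0:i<a\}$. Pixels are numbered from zero. We write $e_1=(1,0)$ and $e_2=(0,1)$, and we apply $\lfloor\cdot\rfloor$ to vectors componentwise. The ReLU function is $\sigma(\xi)=\max\{\xi,0\}$, and $\log$ is the natural logarithm. The relation $a\asymp a'$ means that $a/a'$ lies between two positive absolute constants.

\subsection{Outline}
Section \ref{se2} recalls the model and Section \ref{se3} defines the classifiers. Section \ref{se4} states the main result. All proofs are in the Supplement.

\section{Hierarchical max-pooling models for image classification}
\label{se2}
Let $l,m\geq2$ be integers and let $d=2^lm-1$, as in Theorem 1 of Walter (2021). Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^{[d]^2}\times\{0,1\}$. Put $\eta(x)=\PROB\{Y=1|X=x\}$, and let $f^*$ be the indicator function of $\{\eta>1/2\}$. The excess risk of a classifier $f_n$ is
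\begin{equation}
\label{eq1}
\mathcal E(f_n)=\PROB\{f_n(X)\neq Y\}-\PROB\{f^*(X)\neq Y\}
=\EXP\int_{\{f_n\neq f^*\}}|2\eta-1|\,d\PROB_X .
\end{equation}

A \textbf{local max-pooling parameter} is a vector $\bn=(n_1,\dots,n_{l-1})$ with entries in $\{1,2,4,\dots\}$ such that $\Pi_k=n_1\cdots n_k\leq2^k$ for all $k$. We put $\Pi_0=1$ and $n_k=1$ for $k\geq l$, so that $\Pi_k=\Pi_{l-1}$ for $k\geq l$. We also write
\[
\Pi(2^k)=\Pi_k,\qquad \delta_k=2^k/\Pi_k,\qquad \delta_{\max}=\max_{0\leq k<l}\delta_k .
\]
Parts at distance $2^k$ are located with a tolerance of $\Pi_k$ pixels. Part a) of the next definition is Definition 3 of Walter (2021), with the sizes of the feature maps written out.

\begin{definition}
\label{de1}
\textbf{a)} The function $\eta$ satisfies a \textbf{hierarchical max-pooling model} of level $l$ with $b$ features and parameter $\bn$ if it is computed as follows. The only feature map of level $0$ is $z_{0,1}=x$. For $k=0,\dots,l-1$, each of the at most $b$ features $s$ of level $k+1$ has a function $g_{k+1,s}:\R^4\to[0,1]$ and four features $s_1,\dots,s_4$ of level $k$, and
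\[
y_{k+1,s}(u)=g_{k+1,s}\big(z_{k,s_1}(u),\,z_{k,s_2}(u+\delta_ke_1),\,z_{k,s_3}(u+\delta_ke_2),\,z_{k,s_4}(u+\delta_ke_1+\delta_ke_2)\big)
\]
for $u\in[(2^lm-2^{k+1})/\Pi_k]^2$. Furthermore,
\[
z_{k+1,s}(u)=\max\big\{y_{k+1,s}(v):v\in n_{k+1}u+[n_{k+1}]^2\big\}
\]
for $u\in[(2^lm-2^{k+1})/\Pi_{k+1}]^2$. Finally, $\eta(x)=\max_uz_{l,1}(u)$.

\noindent
\textbf{b)} The model has \textbf{sensitivity} at most $\Lambda$ at $x$ if the following holds for all $\varepsilon>0$. If each pixel, and each value $y_{k,s}(u)$ at the time it is computed, is replaced by a number in $[0,1]$ at distance at most $\varepsilon$, then the result differs from $\eta(x)$ by at most $\Lambda\varepsilon$.

\noindent
\textbf{c)} The class $\PP=\PP(d,l,\bn,b,p,C,\Lambda)$ consists of all distributions of $(X,Y)$ for which $\eta$ satisfies such a model with $(p,C)$-smooth functions $g_{k,s}$ and with sensitivity at most $\Lambda$ at $\PROB_X$-almost all $x$.
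\end{definition}
Here $(p,C)$-smooth means that all partial derivatives of order $\lceil p\rceil-1$ exist and are H\"older continuous with exponent $p-\lceil p\rceil+1$ and constant $C$.

\head{Remark 1.}
The sensitivity only serves to make the dependence on $l$ explicit. If all $g_{k,s}$ have Lipschitz constant $\lambda$ for the maximum norm, one can take $\Lambda=1+\lambda+\dots+\lambda^l$. So for $p\geq1$ every $(p,C)$-smooth model is covered, with a $\Lambda$ that depends only on $l$, $p$ and $C$. For $\lambda\leq1$ we get $\Lambda\leq l+1$.

\section{Convolutional neural network image classifiers}
\label{se3}

\subsection{Layers}
Each layer acts on channels $z_1,z_2,\dots$ indexed by a set $[d/S]^2$ of positions. We call $S$ the current \textbf{stride}. The input image is a single channel with stride $1$.

A \textbf{convolutional layer} with filter size $M\in\N$ keeps the stride. Its output channel $s$ is
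\[
c\mapsto\sigma\Big(\sum_{s'}\sum_{w\in[M]^2}\omega_{w,s',s}\,z_{s'}(c+w)+\omega_s\Big),
\]
where values outside the index set are zero.

A \textbf{local pooling layer} of size $h\in\{2,4,8,\dots\}$ multiplies the stride by $h$. The window of the new position $c$ is $(hc+[h]^2)\cap[d/S]^2$. Depending on its type, the layer returns in each channel the maximum over the window, the mean over the window, or the value at $hc$. The last type is called subsampling.

The \textbf{output layer} returns $\max\{\sum_s\omega_sz_s(c):c\in[\tilde d_1]\times[\tilde d_2]\}$, where the output bounds satisfy $1\leq\tilde d_1,\tilde d_2\leq\lceil d/S\rceil$.

\subsection{Architectures}
An \textbf{architecture} $\A$ is a finite sequence of convolutional and local pooling layers, beginning with a convolutional one, and followed by an output layer. It has $T\geq2$ convolutional layers, each with $W\geq16$ channels. Filter sizes, pooling sizes and pooling types may change freely from layer to layer. The set of all functions obtained with real weights is denoted by $\F(\A)$. The three classes in Theorem 1 of Walter (2021) are of this form.

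If there are $K'$ local pooling layers, they divide the convolutional layers into \textbf{blocks} $0,\dots,K'$, some of which may be empty. Block $j$ works at a stride $S_j$, where $1=S_0<\dots<S_{K'}$. The \textbf{reach} $r_j$ of block $j$ is the sum of $M-1$ over its layers.

\subsection{Least squares classifiers}
\begin{definition}
\label{de2}
Let $\A_n$ be an architecture with at most $K$ local pooling layers, which may depend on the data in any way. Let $\eta_n\in\F(\A_n)$ satisfy
\begin{equation}
\label{eq2}
\frac1n\sum_{i=1}^n|Y_i-\eta_n(X_i)|^2\leq\inf_{f\in\F(\A_n)}\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2+\frac1{100}.
\end{equation}
Then the indicator function $f_n$ of $\{\eta_n\geq1/2\}$ is called a \textbf{least squares classifier with at most $K$ pooling layers}.
\end{definition}
For example, the architecture may be selected by splitting the sample and then fitted to the whole sample. For the upper bound we use a deterministic architecture and an exact minimizer. As in Walter (2021), its existence is assumed, and all estimates are assumed to be measurable.

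\section{Main result}
\label{se4}
The critical sample size is described by the following recursion.

\begin{definition}
\label{de3}
For $\rho\in\{4,16,64,\dots\}$ let
\begin{equation}
\label{eq3}
a_0=1,\qquad a_{j+1}=\min\big\{\rho a_j,\ \sqrt\rho\cdot\Pi(\rho a_j)\big\}.
\end{equation}
We call $\rho$ \textbf{$K$-admissible} if $\rho a_K>d$, or if both $\rho a_K\geq2^l$ and $a_K\geq\Pi_l$. The smallest $K$-admissible $\rho$ is denoted by $\rho_K$.
\end{definition}
The $a_j$ are powers of two. They are nondecreasing, because $a_1\geq a_0$ and the right-hand side of the recursion is monotone in $a_j$.

One should think of $a_j$ as the largest useful stride after $j$ pooling layers in a narrow network with about $\rho$ layers per block. A block at stride $a_j$ connects pixels up to distance $\rho a_j$. At larger distances the model still needs the resolution $\Pi(\rho a_j)$. A single position can stand for $\sqrt\rho\times\sqrt\rho$ values at this resolution, since $\rho$ layers can unpack about $\rho$ values from one real number.

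\begin{theorem}
\label{th1}
Let $l,m\geq2$, $d=2^lm-1$, $K\in\N_0$, $n,b\in\N$, $p\geq1$ and $C,\Lambda>0$. Let $\bn$ be any local max-pooling parameter and let $\PP=\PP(d,l,\bn,b,p,C,\Lambda)$.

\noindent
\textbf{a)} There are absolute constants $c_1,c_2>0$ and a constant $C_0(p)$ with the following property. If $b\geq3$, $\Lambda\geq16$, $C\geq C_0(p)$ and
\begin{equation}
\label{eq4}
n\leq c_1\cdot\frac{\rho_K^2}{(K+1)^2\cdot(\log d)^4},
\end{equation}
then there is a distribution in $\PP$ for which every least squares classifier $f_n$ with at most $K$ pooling layers satisfies
\[
\mathcal E(f_n)\geq\frac{c_2}{K+1}.
\]

\noindent
\textbf{b)} There is a deterministic architecture $\A$ with filter size $2$ and at most $K$ local pooling layers, all of them subsampling layers, such that the classifier $f_n$ given by the least squares estimate in $\F(\A)$ satisfies
\[
\mathcal E(f_n)\leq c_3\cdot\big(\Lambda+l\cdot\log(dn)\big)\cdot\Big(\frac{\rho_K^2}{n}\Big)^{\frac{p}{2p+4}}
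\]
for every distribution in $\PP$. The constant $c_3$ depends only on $b$, $p$ and $C$.
\end{theorem}

After $\lceil\log_2d\rceil$ pooling layers only one position is left, so this value of $K$ covers all architectures. Hence the sample size needed for an excess risk $\varepsilon<c_2/(K+1)$ is $\rho_K^2$, up to powers of $\log d$, $\Lambda$ and $1/\varepsilon$. The recursion can be solved in the main cases.

\begin{corollary}
\label{co1}
The critical sample size in Theorem \ref{th1} has the following order.

\noindent
\textbf{a)} If $\bn\neq(1,\dots,1)$, then $\rho_0^2\asymp d^2$.

\noindent
\textbf{b)} If $\bn=(2,\dots,2)$, then $\rho_K^2\asymp\min\{d^{2/(K+1)},4^{l/K}\}$ for $K\geq1$.

\noindent
\textbf{c)} If $\bn=(1,\dots,1)$, then $\rho_0^2\asymp4^l$, and $\rho_K^2\asymp(4^l)^{2/3}$ for $K\geq1$.

\noindent
\textbf{d)} For every $\bn$ and every $K\geq l$ we have $\rho_K^2\asymp\delta_{\max}^{4/3}$.
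\end{corollary}

\head{Remark 2.}
Fix $l$ and $\bn\neq(1,\dots,1)$. The classifiers of Walter (2021) reach any fixed accuracy once $n$ exceeds a power of $\log d$. By Corollary \ref{co1} a), all least squares classifiers without local pooling have a constant excess risk up to $n\asymp d^2/(\log d)^4$. For fixed $d$, however, Theorem \ref{th1} b) gives the exponent $p/(2p+4)$ also for $K=0$. The benefit of pooling shown here lies in the dependence on the image dimension.

\head{Remark 3.}
Corollary \ref{co1} c) concerns the model without local pooling. There the constant in a bound of order $n^{-p/(2p+4)}$ must grow like a power of the number $4^l$ of pixels of the object, for every architecture of Section \ref{se3}.

\head{Remark 4.}
A model with local pooling is not exactly translation invariant. The proof uses this only if $d>2^{l+4}$. For $d\leq2^{l+4}$ the Bayes rule on the support of the hard distribution is translation invariant: it asks whether some pixel of grey value $1/4$ lies a power of two to the right of some pixel of grey value $1/2$.

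\head{Remark 5.}
If $K=0$ or $\bn=(2,\dots,2)$, then Theorem \ref{th1} a) also holds when the number of channels varies arbitrarily between layers, provided it is at least six. This is explained at the end of Section \ref{seB}.

\head{Remark 6.}
Theorem \ref{th1} a) is a statement about least squares estimates with full filters and unrestricted weights. It is not a minimax bound over all estimates, and its hard distribution is discrete. It does not cover penalties, early stopping, dilated filters or overlapping pooling windows. The dichotomy in Lemmas \ref{le2} and \ref{le3} does not depend on the training method. The networks in part b) use exact real arithmetic.

\section{Summary}
We have determined, up to logarithmic factors, how the sample size needed by least squares convolutional classifiers depends on the number of local pooling layers. For deformable objects each further pooling layer lowers the exponent of the image size, and logarithmically many layers remove the polynomial dependence. For rigid objects the first pooling layer lowers the exponent from $1$ to $2/3$, and further layers do not lower it. Thus the tolerance in the relative positions of the parts decides how much pooling can gain.

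\newpage
\appendix
\begin{center}
{\LARGE\bfseries Supplementary material}
\end{center}

\noindent
Section \ref{seA} derives Theorem \ref{th1} from the lemmas that follow it. The lower bound uses the dichotomy of Section \ref{seB}, and the upper bound uses the construction of Section \ref{seC}. Both use the counting argument of Section \ref{seD}. Results from the literature are stated in Section \ref{seE}.

\section{Proof of Theorem \ref{th1} and Corollary \ref{co1}}
\label{seA}

\head{Proof of Theorem \ref{th1} a).}
Put
\begin{equation}
\label{eq5}
\rho=\frac{\rho_K}{4},\qquad r=\frac{\rho}{2^{11}(K+1)\log d},\qquad\nu=\Big\lfloor\frac{r}{400\log d}\Big\rfloor .
\end{equation}
For $c_1=10^{-16}$, condition \eqref{eq4} gives $\nu^2\geq100n$. In particular $\rho\geq4$, so $\rho$ is not $K$-admissible and Section \ref{seB} applies.

Let $\eta$ be the function of Lemma \ref{le1}. With probability $0.01$ draw $X$ from the distribution $Q$ of Lemma \ref{le2}. With probability $0.99$ draw it uniformly from a fixed set of $100n$ of the images $x^v$ of Lemma \ref{le3}. By Lemma \ref{le1} this distribution of $(X,Y)$ belongs to $\PP$, we have $|2\eta(X)-1|=1/2$, and $\eta(x^v)=1/4$ for all $v$.

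Call an index $i$ \textit{good} if $X_i$ is one of the $x^v$ and occurs only once in the sample. Let $N_0$ be the number of indices that are not good, and let $N_1$ be the number of good indices with $Y_i=1$. Then $\EXP N_0\leq0.02n$ and $\EXP N_1\geq0.98n/4$. So
\[
\zeta=\frac{N_1-4N_0}{n}-0.04
\]
satisfies $\zeta\leq1$ and $\EXP\zeta\geq1/8$.

Fix the sample. If $\A_n$ is small in the sense of Section \ref{seB}, then Lemma \ref{le2} gives
\[
\PROB_X\{f_n\neq f^*\}\geq\frac{1}{1600(K+1)} .
\]
If $\A_n$ is large, then by Lemma \ref{le3} some $f\in\F(\A_n)$ has values in $\{0,1\}$ on the sample and fits all good indices exactly. By \eqref{eq2},
\[
\sum_{i=1}^n|Y_i-\eta_n(X_i)|^2\leq N_0+\frac n{100}.
\]
Each good index with $Y_i=1$ and $f_n(X_i)=0$ contributes at least $1/4$ to this sum. Hence $f_n(x^v)=1$ for at least $N_1-4N_0-0.04n=n\zeta$ images in the support. Each has probability $0.99/(100n)$, so $\PROB_X\{f_n\neq f^*\}\geq0.0099\,\zeta$.

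In both cases $\PROB_X\{f_n\neq f^*\}\geq\zeta/(1600(K+1))$. Now \eqref{eq1} yields the assertion with $c_2=1/25600$.
\eop

\head{Proof of Theorem \ref{th1} b).}
Write $\rho=\rho_K$, and let $c$ denote constants depending only on $b$, $p$ and $C$. We may assume $n\geq\rho^2$, since otherwise the bound is trivial. Let $\A$ be the architecture of Lemma \ref{le4} for $L=\lceil(n/\rho^2)^{1/(p+2)}\rceil$. It has $W\leq c$, $T\leq cl\rho L$ and $J\leq cT$ weights.

Suppose that the subgraphs of $\F(\A)$ shatter $N$ points. Evaluate the network at these points, regarding the weights as variables. Use one round of sign tests for the arguments of $\sigma$ in each convolutional layer, and a last round to compare the terms of the output maximum with the given thresholds. Each round has at most $NWd^2$ tests. Given the earlier outcomes, they are polynomials of degree at most $T+1$. Lemma \ref{le5} gives
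\[
2^N\leq\big(11\,NWd^2(T+1)\big)^{J(T+1)},
\]
and therefore $N\leq cT^2\log(dT)$. By Lemmas \ref{le4} and \ref{le6},
\[
\mathcal E(f_n)^2\leq c\,\Big(\frac{l^2\rho^2L^2(\log(dn))^2}{n}+\Lambda^2L^{-p}\Big).
\]
Both $\rho^2L^2/n$ and $L^{-p}$ are at most $4(\rho^2/n)^{p/(p+2)}$.
\eop

\head{Proof of Corollary \ref{co1}.}
a) Here $a_0=1<\Pi_l$, so $\rho$ is $0$-admissible exactly if $\rho>d$.

b) Here $\Pi(t)=\min\{t,2^{l-1}\}$, so $a_K=\min\{\rho^K,\sqrt\rho\,2^{l-1}\}$. Thus $\rho$ is $K$-admissible exactly if $\rho^{K+1}>d$ or $\rho^K\geq2^{l-1}$.

c) Here $\Pi_l=1$ and $a_K=\sqrt\rho$ for $K\geq1$. Admissibility means $\rho a_K\geq2^l$.

d) Let $\rho^{3/2}>\delta_{\max}$. As long as $\rho a_j<2^l$, we have $\sqrt\rho\,\Pi(\rho a_j)\geq\rho^{3/2}a_j/\delta_{\max}>a_j$ and hence $a_{j+1}\geq2a_j$. So $\rho a_{l-1}\geq2^l$, which implies $a_l\geq\Pi_l$. Thus $\rho$ is $K$-admissible. Conversely, let $\rho^{3/2}\leq\delta_k$ for some $k<l$. Then $\rho a_0\leq2^k$, and $\rho a_j\leq2^k$ implies $\rho a_{j+1}\leq\rho^{3/2}\Pi_k\leq2^k$. So $\rho$ is not $K$-admissible.
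\eop

\section{A dichotomy for convolutional neural networks}
\label{seB}
In this section $\rho$ is not $K$-admissible, $r$ and $\nu$ are defined from $\rho$ as in \eqref{eq5}, and $\nu\geq1$. Then $1\leq r<\rho\leq d$ and $\rho\geq2^{11}$. We call an architecture \textbf{large} if $WT>r$, or if it has a block $j$ with $\rho S_j\leq d$ and $r_j>r$. Otherwise we call it \textbf{small}.

We first define the a posteriori probability. An $A$-pixel is a pixel with grey value $1/2$, and a $B$-pixel is one with grey value $1/4$. For $k\in\{1,\dots,l-1\}$, an $A$-pixel $u$ and a $B$-pixel $v$ form a \textbf{match} of level $k$ if
\begin{equation}
\label{eq6}
\lfloor v/\Pi_k\rfloor=\lfloor u/\Pi_k\rfloor+\delta_ke_1
\qquad\text{and}\qquad u-2^ke_2\in[2^l(m-1)]^2 .
\end{equation}
The first condition holds if $v=u+2^ke_1$. Since $\Pi_k$ divides $2^k$ and $\Pi_l$, that condition always implies
\begin{equation}
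\label{eq7}
\lfloor v_1/2^k\rfloor=\lfloor u_1/2^k\rfloor+1
\qquad\text{and}\qquad
\lfloor v_2/\Pi_l\rfloor=\lfloor u_2/\Pi_l\rfloor .
\end{equation}

\begin{lemma}
\label{le1}
There is a hierarchical max-pooling model $\eta$ of level $l$ with three features, parameter $\bn$ and $(p,C_0(p))$-smooth functions such that the following holds for every image $x$ with grey values in $\{0,1/4,1/2\}\cup[3/4,1]$. The sensitivity at $x$ is at most $16$, and $\eta(x)$ equals $3/4$ if $x$ contains a match and $1/4$ otherwise.
\end{lemma}

\head{Proof.}
Fix infinitely differentiable functions $\varphi_A,\varphi_B,\chi:\R\to[0,1]$ as follows. The function $\varphi_A$ is $1$ on $[7/16,9/16]$ and $0$ outside $(5/16,11/16)$. The function $\varphi_B$ is $1$ on $[3/16,5/16]$ and $0$ outside $(1/16,7/16)$. The function $\chi$ is $0$ on $(-\infty,1/16]$ and $1$ on $[15/16,\infty)$.

Call the features $A$, $B$ and $H$, and denote the arguments of their functions by $\xi_1,\dots,\xi_4$. At level $1$ use $\varphi_A(\xi_1)$, $\varphi_B(\xi_1)$ and $0$. At higher levels, $A$ and $B$ use $\chi(\xi_1)$, with $\xi_1$ taken from the same feature. The feature $H$ uses
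\[
g(\xi)=1-\big(1-\chi(\xi_1)\big)\big(1-\chi(\xi_3)\chi(\xi_4)\big),
\]
with $\xi_1$ taken from $H$, $\xi_3$ from $A$ and $\xi_4$ from $B$.

By induction, $z_{k,A}(c)$ and $z_{k,B}(c)$ indicate whether $\Pi_kc+[\Pi_k]^2$ contains an $A$-pixel or a $B$-pixel, respectively. Likewise $z_{k,H}(c)$ indicates whether some pair $u,v$ satisfies the first condition in \eqref{eq6} for a level $1\leq k'<k$ with $u-2^{k'}e_2\in\Pi_kc+[\Pi_k]^2$. At level $l$ these squares partition $[2^l(m-1)]^2$. At this level we keep only $H$ and replace $g$ by $1/4+g/2$. This gives the stated values of $\eta$.

A perturbation of size $\varepsilon\leq1/16$ is removed by the functions of the next level, so the result changes by at most $\varepsilon$. For $\varepsilon>1/16$ it changes by at most $1\leq16\varepsilon$. Only finitely many functions are used, and all their derivatives are bounded.
\eop

\begin{lemma}
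\label{le2}
There is a distribution $Q$ on the images with grey values in $\{0,1/4,1/2\}$ such that, for every small architecture $\A$ with at most $K$ local pooling layers and every $f\in\F(\A)$,
\[
Q\big\{x:\mathbf 1_{\{f(x)\geq1/2\}}\neq f^*(x)\big\}\geq\frac1{16(K+1)} .
\]
Here $f^*$ is the Bayes classifier for the function $\eta$ of Lemma \ref{le1}.
\end{lemma}

\head{Proof.}
Put $t_j=\rho a_j$ for $j=0,\dots,K$. Since $\rho$ is not $K$-admissible, $t_j\leq d$. As $t_j$ is a power of two, this gives $t_j\leq2^l(m-1)$. Moreover,
\begin{equation}
\label{eq8}
t_j\geq2^l\quad\text{implies}\quad j=K\ \text{ and }\ a_K<\Pi_l .
\end{equation}
Indeed, if $t_j\geq2^l$, then $\rho a_K\geq2^l$, so $a_K<\Pi_l$. For $j<K$ this would contradict $a_{j+1}=\min\{t_j,\sqrt\rho\,\Pi_l\}\geq\Pi_l$.

Let $\A$ be small with $K'\leq K$ pooling layers, and let $f\in\F(\A)$. Let $j\in\{0,\dots,K'\}$ be the largest index with $S_j\leq a_j$, and write $t=t_j$. The blocks $0,\dots,j$ satisfy $\rho S_i\leq d$, so their reach is at most $r$. Hence
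\[
R:=S_j+\sum_{i=0}^jr_iS_i\leq(2r+1)S_j\leq t/32 .
\]
Let $F_x(c)\in\R^W$ be the output of block $j$ at position $c$ for the image $x$. It depends only on the pixels in the \textit{box} $S_jc+[R]^2$. If the box lies inside the image, then neither zero padding nor an incomplete pooling window is involved. In that case $F_x(c)$ is a function of the content of the box, and this function is the same for all such $c$.

In each of the two cases below we construct a distribution under which $f$ errs with probability at least $1/8$. It depends on $\A$ only through $j$ and the case. The average $Q$ of these at most $2(K+1)$ distributions proves the lemma. Pixels that are not mentioned have grey value $0$.

\step{Case 1: $j=K'$ or $S_{j+1}\geq t$.}
For $i=1,2,3$ let
\[
U_i=\frac{it}4\,(1,1)+[t/4]^2,\qquad o_i=\Big(\frac{it}4+\frac t8\Big)(1,1).
\]
We define an image $x_i$ with a match and an image $x_i'$ without a match.

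If $t\leq2^{l+4}$, define $k\in\{1,\dots,l-1\}$ by $2^k=t/32$. Let $x_i$ have an $A$-pixel at $o_i+2^ke_2$ and a $B$-pixel at $o_i+2^k(e_1+e_2)$. They form a match. Let $x_i'$ arise by exchanging the two pixels. By the first equation in \eqref{eq7} it has no match. No box contains both pixels, and each pixel has been moved by a multiple of $S_j$.

If $t\geq2^{l+5}$, then $S_j<\Pi_l$ by \eqref{eq8}, and the coordinates of $o_i$ are multiples of $\Pi_l$. Let $x_i$ have an $A$-pixel at $o_i+2^{l-1}e_2$ and a $B$-pixel at $o_i+2^{l-1}(e_1+e_2)+(\Pi_l/2)e_2$. They form a match of level $l-1$. Let $x_i'$ be the translate of $x_i$ by $(\Pi_l/2)e_2$, which is a multiple of $S_j$. By the second equation in \eqref{eq7} it has no match.

In both constructions the nonzero pixels lie in $o_i+[0,t/32]^2$. So every box containing one of them is contained in $U_i$. Let $V_i$ be the square of all positions whose box is contained in $U_i$. Then $F_{x_i}$ and $F_{x_i'}$ agree outside $V_i$. Each nonzero box content occurs equally often in $x_i$ and in $x_i'$. Hence on $V_i$ the values of $F_{x_i'}$ are a permutation of those of $F_{x_i}$.

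If block $j$ is followed by a pooling layer, then $S_{j+1}\geq t$. So $V_i$ lies in the window of position $0$ and does not contain $0$. A pooling layer of any of the three types then gives the same output for $x_i$ and $x_i'$. If block $j$ is followed by the output layer, then each of the two output bounds cuts at most one of $V_1,V_2,V_3$. So some $V_i$ is contained in $[\tilde d_1]\times[\tilde d_2]$ or disjoint from it.

Either way $f(x_i)=f(x_i')$ for some $i$. Under the uniform distribution on the six images, $f$ errs with probability at least $1/6$.

\step{Case 2: $j<K'$ and $S_{j+1}<t$.}
Put $P=\Pi(t)$. By the choice of $j$ we have $a_{j+1}<S_{j+1}<t$, so
\[
a_{j+1}=\sqrt\rho\,P<S_{j+1}<t .
\]
Also $t<2^l$ by \eqref{eq8}. Let $q=t/(4P)$, which is an integer with $q\geq4$, and let $\mathcal G=(t/2)e_2+P\cdot[q]^2$. For $E\subseteq\mathcal G$ and $u\in\mathcal G$, let $x_{E,u}$ have $A$-pixels at the points of $E$ and one $B$-pixel at $u+(t/2)e_1$. We choose $E$ and $u$ independently and uniformly.

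The image $x_{E,u}$ contains a match if and only if $u\in E$. For the level $k$ with $2^k=t/2$ this follows from \eqref{eq6} and $\Pi_k\leq P$. For all other levels the first equation in \eqref{eq7} fails, because the $A$-pixels have first coordinate in $[0,t/4)$ and the $B$-pixel has first coordinate in $[t/2,t)$.

Let $V=\{c:S_jc\in[t/4]\times[t]\}$. Since $R\leq t/4$, the values of $F_{x_{E,u}}$ on $V$ depend only on $E$. Its values outside $V$ depend only on $u$. For each channel and each window of the next pooling layer that meets $V$, record one number. According to the type of the layer, this is the maximum or the sum over the part of the window in $V$, or the value at the corner of the window, which lies in $V$. We obtain a vector $\theta(E)\in\R^J$ with
\[
J\leq W\cdot(t/S_{j+1})^2\leq16\,Wq^2/\rho .
\]
The output of the pooling layer is determined by $\theta(E)$ and $u$. So $f(x_{E,u})=\psi_u(\theta(E))$, where $\psi_u:\R^J\to\R$ completes this pooling layer and applies the remaining layers.

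We count the sets $E_\theta=\{u\in\mathcal G:\psi_u(\theta)\geq1/2\}$ for $\theta\in\R^J$. The weights are fixed here and $\theta$ is the variable. The set $E_\theta$ is determined by at most $T+K+1$ rounds of sign tests, one per layer. We test the arguments of $\sigma$ in a convolutional layer, all pairwise differences within the windows of a max-pooling layer, and the terms of the output maximum minus $1/2$. Given the earlier outcomes, all tested quantities are affine in $\theta$. A round has at most $q^2Wd^4\leq d^7$ tests, since $W\leq r\leq d$.

We have $T+K+1\leq(K+1)T$, because $K\geq1$ and $T\geq2$, and we have $WT\leq r$. By Lemma \ref{le5}, the logarithm of the number of sets $E_\theta$ is at most
\[
J(T+K+1)\log(11d^7)\leq\frac{16q^2}{\rho}\cdot(K+1)r\cdot8\log d=\frac{q^2}{16}.
\]
By Hoeffding's inequality, $E$ differs from a fixed subset of $\mathcal G$ in at most $q^2/4$ points with probability at most $\exp(-q^2/8)$. So with probability at least $1-\exp(-q^2/16)\geq1/2$, it differs from every $E_\theta$ in more than $q^2/4$ points. This applies in particular to $\theta=\theta(E)$. Thus $f$ errs with probability at least $1/8$.
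\eop

Next we define the images that are shattered by large architectures. Let $I=\{\nu,\dots,2\nu-1\}^2$, and let $(\xi_v)_{v\in I}$ enumerate the numbers $3/4+i/(4\nu^2)$, $i\in[\nu^2]$. The image $x^v$ has grey value $\xi_v$ at the origin, grey value $1/2$ at those of the pixels $v,2v,4v,\dots$ that lie in $[d]^2$, and grey value $0$ elsewhere. It has no $B$-pixel. The index $v$ can be read from one grey value, and also from one position at every scale.

\begin{lemma}
\label{le3}
Let $\A$ be large and let $y:I\to\{0,1\}$. Then there is an $f\in\F(\A)$ such that $f(x^v)=y(v)$ for all $v\in I$, and $f(x)=0$ for all images $x$ with grey values in $\{0,1/4,1/2\}$.
\end{lemma}

\head{Proof.}
We use two facts. A convolutional layer can copy nonnegative channels. If a nonnegative channel vanishes outside the origin, then it still does so after a pooling layer, and its value at the origin is multiplied by a positive factor that depends only on $\A$. Such factors are absorbed in the subsequent weights.

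\step{Case 1: $WT>r$.}
There is a fully connected ReLU network $\phi$ with $T$ hidden layers of width $W-2$ and $\phi(\xi_v)=y(v)$ for all $v$. For $T\geq12$, apply Lemma \ref{le8} a) with $N=\lfloor(W-8)/8\rfloor\geq W/24$ and $L=\lfloor(T-7)/5\rfloor\geq T/16$. For $2\leq T\leq11$, apply Lemma \ref{le8} b) with $N=\lfloor(W-3)/2\rfloor\geq W/3$. In both cases at least $(WT/384)^2\geq\nu^2$ equidistant points can be fitted. Surplus layers copy their input.

On $[3/4,1]$, each neuron in the first layer of $\phi$ is a linear combination of $\sigma(\xi-1/2)$, $\sigma(\xi-3/4)$ and one function $\sigma(\xi-\tau)$ with $\tau\geq3/4$. On the same interval, $1=4\sigma(\xi-1/2)-4\sigma(\xi-3/4)$. Let the first convolutional layer apply these $W$ functions to each pixel. All of them vanish for $\xi\leq1/2$.

The later convolutional layers use only the filter entries at offset $0$ and have zero biases. They compute the layers of $\phi$, and one further channel carries the constant $1$ at the origin and supplies the biases of $\phi$. For $x^v$ all channels vanish outside the origin, and the output is $y(v)$. For images with grey values at most $1/2$, all channels vanish everywhere.

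\step{Case 2: some block $j$ has $\rho S_j\leq d$ and $r_j>r$.}
We first provide two affine functions $G$ and $H$ of the input channels of block $j$ with the following properties.
\begin{enumerate}
\item[(i)] For $x^v$ we have $G\geq0$, $G(v)=1$, and $G(c)=0$ for all $c\neq v$ with $\nu\leq c_2<2\nu$.
\item[(ii)] For $x^v$ the function $H$ is positive at the origin and negative elsewhere. For images with grey values at most $1/2$ it is negative everywhere.
\end{enumerate}
For $j=0$ take $G=2x$ and $H=x-5/8$. For $j\geq1$ let the first layer compute $x$ and $\sigma(x-1/2)$, and copy both channels until block $j$. A multiple of the second channel, minus $1/8$, satisfies (ii). The only nonzero pixel of $x^v$ with second coordinate in $[\nu S_j,2\nu S_j)$ is $S_jv$. It is the corner of its window in each of the first $j$ pooling layers, and these windows are complete because $2\nu S_j\leq d$. So a fixed multiple of the first channel satisfies (i).

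It suffices to compute within block $j$ a function $O$ of the position such that $O(0)=y(v)$ for $x^v$, and then the two channels
\begin{equation}
\label{eq9}
\sigma(O+\Gamma H)\qquad\text{and}\qquad\sigma(\Gamma H).
\end{equation}
Only finitely many images are involved. So for large $\Gamma$ both channels vanish wherever $H<0$, and for $x^v$ their difference at the origin is $y(v)$. We pass them to the output layer and take the difference there.

Let $\mu_1\geq\mu_2\geq\dots$ be the values of $M-1$ in block $j$. They are nonnegative integers and $d>r$, so those with index at most $d$ have a sum larger than $r$. Since $16\nu(1+\log d)\leq r$, there is an index $\tau$ with $\tau\mu_\tau\geq16\nu$. Put $\mu=\mu_\tau$. We work with $\tau$ layers of filter size larger than $\mu$, and all other layers copy their input. Extend $y$ by zero outside $I$.

If $\mu\geq2\nu$, one layer computes \eqref{eq9} with $O(c)=\sum_{w\in I}y(w)G(c+w)$.

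Otherwise let $h=\lceil2\nu/\mu\rceil\leq4\nu/\mu$, so that $\tau\geq4h\geq3h+1$. For $w\in[\mu]\times[h\mu]$ define the integer
\[
\gamma(w)=\sum_{i=0}^{h-1}2^{h-1-i}\,y(w+i\mu e_1).
\]
Start with $Z=0$, and for $i=h-1,\dots,0$ use one layer for the update
\[
Z(c)\leftarrow Z(c+\mu e_2)+\sum_{w\in[\mu]^2}\gamma(w+i\mu e_2)\,G(c+w).
\]
The result is $Z(c)=\sum_{w\in[\mu]\times[h\mu]}\gamma(w)G(c+w)$. Note that $\gamma(w)=0$ unless $\nu\leq w_2<2\nu$. Put $i^*=\lfloor v_1/\mu\rfloor<h$. By (i), $Z(i\mu e_1)=0$ for $i\neq i^*$, and $Z(i^*\mu e_1)=\gamma(v-i^*\mu e_1)$. The binary digit of this integer with weight $2^{h-1-i^*}$ is $y(v)$.

Now start with $O=0$, and for $i=0,\dots,h-1$ use two layers for
\begin{align*}
D&\leftarrow\sigma(Z-2^{h-1-i}+1)-\sigma(Z-2^{h-1-i}),\qquad O\leftarrow O+D,\\
Z(c)&\leftarrow\sigma\big(Z(c+\mu e_1)-2^{h-1-i}D(c+\mu e_1)\big).
\end{align*}
On the positions $0,\mu e_1,2\mu e_1,\dots$, each round removes the leading digit of the stored integer and moves the rest one step towards the origin. The integer is at the origin only in round $i^*$, when the digit $y(v)$ is removed. So $O(0)=y(v)$ at the end. One more layer computes \eqref{eq9}. We have used $3h+1$ layers and six channels.
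\eop

To justify Remark 5, let $K=0$ or $\bn=(2,\dots,2)$. Then Case 2 of Lemma \ref{le2} cannot occur, since it requires $K\geq1$ and $\sqrt\rho\,\Pi(t)<t<2^l$. So the condition on $WT$ can be dropped from the definitions of small and large. Only Case 2 of Lemma \ref{le3} is then needed, and it uses six channels.

\section{An approximation result for convolutional neural networks}
\label{seC}
In this section $c$ and the constants in $O(\cdot)$ depend only on $b$, $p$ and $C$.

\begin{lemma}
\label{le4}
Let $\rho$ be $K$-admissible and let $L\in\N$. There is an architecture $\A$ with filter size $2$, $W\leq c$, $T\leq cl\rho L$ and at most $K$ local pooling layers, all of them subsampling layers, such that for every distribution in $\PP$
\[
\inf_{f\in\F(\A)}\int|f-\eta|^2\,d\PROB_X\leq c\,\Lambda^2L^{-p}.
\]
\end{lemma}

\head{Proof.}
\textit{In the first step} we discretize the model. Let $\beta=\lceil\frac p2\log_2L\rceil+1=O(L)$ and $\mathbb D=2^{-\beta}\cdot[2^\beta]$. For $\xi\in\R$ let $\mathrm{rd}(\xi)$ be the largest element of $\mathbb D$ not exceeding $\sigma(\xi)$. Replace each $g_{k,s}$ by its approximation from Lemma \ref{le7} followed by $\mathrm{rd}$, and apply $\mathrm{rd}$ to the pixels. By Definition \ref{de1} b), the resulting function $\bar\eta$ satisfies $|\bar\eta-\eta|\leq c\Lambda L^{-p/2}$ almost everywhere with respect to $\PROB_X$.

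We will compute $\bar\eta$ exactly with a network that may also use threshold neurons $\xi\mapsto\mathbf 1_{\{\xi\geq0\}}$. This suffices. Replace each of them by $\sigma(\Gamma\xi+1)-\sigma(\Gamma\xi)$, which at most doubles the width, and add a last layer that truncates the result to $[0,1]$. For a fixed image there are only finitely many arguments $\xi$, so the two networks agree at this image for all large $\Gamma$. The lemma then follows by dominated convergence.

\step{In the second step} we store lists in single values. A list $(\xi_1,\dots,\xi_h)\in\mathbb D^h$ is stored as $\sum_i\xi_i2^{-\beta(i-1)}$. Given $Z\geq0$, repeat $\beta$ times
\[
D\leftarrow\mathbf 1_{\{Z\geq1/2\}},\qquad Z\leftarrow2Z-D .
\]
The digits $D$, accumulated in another channel, give $\mathrm{rd}$ of the initial value. If $Z$ stored a list, this is its first entry, and afterwards $Z$ stores the remaining entries. Writing an entry to any prescribed empty place of another list is one affine operation. So any fixed rearrangement of a bounded number of lists of length $h$ takes $O(\beta h)$ layers and $O(1)$ channels.

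We say that a feature map has \textit{resolution} $P$ if its entry $u$ is located at the pixel $Pu$. Both $z_{k,s}$ and $y_{k+1,s}$ have resolution $\Pi_k$. Let $S$ be the current stride, and let $G\geq\max\{S,P\}$ be a power of two. A feature map is \textit{stored with tile size $G$} in a channel if the following holds. At each position $w$ with $Sw\in G\N_0^2$, the channel holds the list of the $(G/P)^2$ entries located in the tile $Sw+[G]^2$, in a fixed order. Entries outside the domain of the feature map are arbitrary elements of $\mathbb D$. The values at all other positions are irrelevant.

A list from a tile at distance $O(\Delta)$ pixels in a nonnegative direction can be fetched by $O(\Delta/S)$ unit shifts. For a tile outside the image this gives the list of zeros. Hence the following operations are available for all features at once, with $O(1)$ channels.
\begin{enumerate}
\item \textit{Doubling $G$.} Fetch three neighbouring lists and merge the four lists. This takes $O(G/S+L(G/P)^2)$ layers.
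\item \textit{Raising the stride to $S'\leq G$.} One subsampling layer keeps all relevant positions.
\item \textit{Computing the maps $y_{k+1,s}$ from the maps $z_{k,s}$.} The translate of a tile by $2^ke_1$, $2^ke_2$ or $2^k(e_1+e_2)$ meets at most four tiles. Fetch their lists and rearrange them into the lists of the translated tiles. Then read the four argument lists entry by entry, apply the approximation of $g_{k+1,s}$, round, and write the result. This takes $O(\max\{G,2^k\}/S+L(G/P)^2)$ layers.
\item \textit{Doubling $P$ by $2\times2$ max-pooling, if $G\geq2P$.} Reorder each list so that the four entries of a window are consecutive, and take maxima. This takes $O(L(G/P)^2)$ layers.
\end{enumerate}
The functions $g_{k,s}$ and the choice of their input features affect only the weights.

\step{In the third step} we schedule these operations. Start with $S=P=G=1$ and round the pixels. For $k=0,\dots,l-1$ proceed as follows.
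\begin{itemize}
\item While the current stride $S=a_j$ satisfies $\rho a_j\leq2^k$, double $G$ until $G\geq a_{j+1}$, and then raise the stride to $a_{j+1}$.
\item Apply operation 3.
\item Apply operation 4 exactly $\log_2n_{k+1}$ times, doubling $G$ beforehand whenever $G=P$. This gives the maps $z_{k+1,s}$.
\end{itemize}
Admissibility gives $\rho a_K\geq2^l$, so $j$ never exceeds $K$. It also shows that $a_{j+1}>a_j$ in the first item, since otherwise the sequence would be constant from $j$ on. After each item $G=\max\{S,P\}$.

We claim that at all times
\[
G\leq\rho S,\qquad G\leq\sqrt\rho\,P,\qquad G\leq2^{l-1}.
\]
Since $S$ and $P$ never decrease, only the doublings of $G$ must be checked. In the first item we have $P=\Pi_k$, and the new $G$ is at most $a_{j+1}$. By \eqref{eq3},
\[
a_{j+1}\leq\rho a_j\leq2^k\qquad\text{and}\qquad a_{j+1}\leq\sqrt\rho\,\Pi(\rho a_j)\leq\sqrt\rho\,\Pi_k .
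\]
In the second and third item we have $2^{k+1}\leq\rho S$. In the third item the new $G$ is $2P\leq\sqrt\rho\,P$, and $2P\leq\Pi_{k+1}\leq\min\{2^{k+1},2^{l-1}\}$. This proves the claim.

So each of the operations 1, 3 and 4 takes $O(\rho L)$ layers. Each of them is used at most $l$ times.

\step{In the last step} we take the global maximum. Since $G$ divides $2^l$, the tiles in $[2^l(m-1)]^2$ contain exactly the entries of $z_{l,1}$. Replace each list by its maximum $Z$, using $O(\rho L)$ layers, and put $N=2^l(m-1)/G$.

If $S=G$, use the output bounds $(N,N)$. If $S<G$ and fewer than $K$ pooling layers have been used, first raise the stride to $G$ and then do the same. In the remaining case $S=a_K<G=\Pi_l$, so admissibility gives $d/S<\rho$. For $i=1$ and then for $i=2$, repeat $N-1$ times
\[
Z(w)\leftarrow\max\{Z(w),Z(w+(G/S)e_i)\}.
\]
This takes $O(NG/S)=O(\rho)$ layers and brings the maximum to the origin. Use the output bounds $(1,1)$.
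\eop

\section{A bound on the number of sign patterns}
\label{seD}

\begin{lemma}
\label{le5}
Consider a computation that depends on $\theta\in\R^J$ and has at most $\tau$ rounds. In each round it tests for at most $N$ quantities whether they are nonnegative. Assume that, given the outcomes of the earlier rounds, these quantities are fixed polynomials in $\theta$ of degree at most $\Delta$, where $N,\Delta\geq1$. Then there are at most $(11N\Delta)^{J\tau}$ sequences of outcomes.
\end{lemma}

\head{Proof.}
By Theorem 8.3 in Anthony and Bartlett (1999), $N\geq J$ polynomials of degree at most $\Delta$ in $J$ variables have at most $2(2eN\Delta/J)^J$ sign patterns. For $N<J$ there are at most $2^J$. Both numbers are at most $(11N\Delta)^J$. So each round multiplies the number of possible sequences by at most this factor.
\eop

\section{Auxiliary results}
\label{seE}

\begin{lemma}
\label{le6}
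Let $n\geq2$, and let $\F$ be a class of functions whose subgraphs have VC dimension at most $N$, where $N\geq1$. Let $\eta_n$ be the least squares estimate in $\F$, and let $f_n$ be the indicator function of $\{\eta_n\geq1/2\}$. Then, with an absolute constant $c$,
\[
\mathcal E(f_n)^2\leq c\cdot\frac{N\log n}{n}+8\inf_{f\in\F}\int|f-\eta|^2\,d\PROB_X .
\]
\end{lemma}

\head{Proof.}
Truncating $\eta_n$ to $[-1,1]$ does not change $f_n$. Apply Theorems 1.1 and 11.5 in Gy\"orfi et al.\ (2002) to the truncated estimate.
\eop

\begin{lemma}
\label{le7}
Let $g:\R^4\to[0,1]$ be $(p,C)$-smooth and let $L\in\N$. There is a fully connected ReLU network $g_{net}$ with at most $cL$ hidden layers of width at most $c$ such that $|g-g_{net}|\leq cL^{-p/2}$ on $[0,1]^4$. Here $c$ depends only on $p$ and $C$.
\end{lemma}

\head{Proof.}
This is Theorem 2 b) in Kohler and Langer (2021), with their parameter $M$ of order $L^{1/4}$. The constants there involve the derivatives of $g$ of order less than $p$. Since $0\leq g\leq1$ on $\R^4$, Taylor's formula bounds these derivatives in terms of $p$ and $C$.
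\eop

\begin{lemma}
\label{le8}
Let $N,L\in\N$ and $y_0,y_1,\dots\in\{0,1\}$.

\noindent
\textbf{a)} There is a fully connected ReLU network $\phi$ with at most $5L+7$ hidden layers of width at most $8N+6$ such that $\phi(i)=y_i$ for all $i\in[N^2L^2]$.

\noindent
\textbf{b)} There is a fully connected ReLU network $\phi$ with two hidden layers of width at most $2N+1$ such that $\phi(i)=y_i$ for all $i\in[N^2]$.
\end{lemma}

\head{Proof.}
See Lemma 5.7 and Lemma 5.4 (with $N_1=N_2=N$) in Lu et al.\ (2020).
\eop

\end{document}
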